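# Support Vector Machines with a Random Hinge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a kernel classifier must give up its sparsity in order to estimate conditional probabilities. The double hinge loss for classification with a reject option accepts this trade-off and estimates them at two thresholds only. We avoid it by training a support vector machine (SVM) in which each example has its own required margin, drawn from the logistic distribution.

Our main result is an exact identity. On every training set, the expected logistic loss of this machine equals its expected hinge loss plus the expected number of examples on the margin. We bound that number by twice the effective dimension of the Gram matrix. In expectation, the machine therefore solves kernel logistic regression to within that many nats, for every kernel and every regularization parameter, provided any offset is penalized.

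For i.i.d. data, bounded kernels with a dense function space and suitable regularization, one machine is consistent in mean for all rejection and misclassification costs at once. Its fraction of support vectors tends to the asymptotic nearest neighbor error. Among i.i.d. random convex margin losses that track logistic regression on all training sets, ours is, up to scale, the unique sparsest at every value of the margin. The identity and the approximation bound extend to any number of classes.

## 1 Introduction

A classifier that may abstain needs to know how likely it is to be wrong. The optimal rule compares the conditional probability of the label with two thresholds set by the costs (Chow, 1970). When the costs are unknown at training time, this probability is needed over its whole range.

Kernel logistic regression estimates it, but its solution depends on every training example. The SVM depends only on its support vectors, but its scores target the Bayes label, so rescaling them (Platt, 1999) carries no general guarantee. Following Steinwart (2003), Bartlett and Tewari (2007) explained this conflict. For a fixed convex margin loss, under regularity conditions, the examples become support vectors wherever the probability can be estimated. Grandvalet, Rakotomamonjy, Keshet and Canu (2008) therefore kept only two tangents to the logistic loss, one for each threshold. Their double hinge, which generalizes that of Bartlett and Wegkamp (2008), serves a single pair of thresholds.

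Other remedies train many weighted SVMs (Wang et al., 2008), restrict the kernel expansion (Zhu & Hastie, 2005; Marteau-Ferey et al., 2019), or subsample the data (Fithian & Hastie, 2014). A restricted expansion can be short, but its coefficients still depend on all examples. Uniform subsampling can miss an example that determines the fit.

We show that the conflict disappears if the position of the hinge varies at random across examples. Only the linear term of the SVM dual changes. The resulting machine has the following properties.

- Its expected excess in the logistic regression objective, *summed* over all examples, is at most the rank of the Gram matrix and at most twice its effective dimension. This needs no assumption on the data.
- Its expected number of support vectors is exactly its expected number of leave-one-out errors, when predicted labels are sampled from the estimated probabilities.
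- For i.i.d. data, it estimates the whole conditional probability. When this probability stays away from 0 and 1, the rate is minimax on Sobolev classes.

Section 2 recalls the decision problem, and Section 3 derives the loss and the identity. Section 4 bounds the numbers of margin vectors and support vectors, and proves optimality of the loss. Section 5 treats consistency, Section 6 multi-category problems, and Section 7 concludes.

## 2 Problem Setting and the Bayes Classifier

Let $(X,Y)$ take values in $\mathcal X\times\{-1,+1\}$, and let $\eta(x)=\mathrm P(Y=1\mid X=x)$. Misclassifying an example with label $\pm1$ costs $c_\pm>0$. Rejecting it costs $r_\pm>0$, with $c_-r_++c_+r_-<c_-c_+$. Chow's rule predicts $+1$ if $\eta>p_+$, predicts $-1$ if $\eta<p_-$, and otherwise rejects, where
$$p_+=\frac{c_--r_-}{c_--r_-+r_+},\qquad p_-=\frac{r_-}{c_+-r_++r_-}.$$

Let $R^*$ be its risk, and let $R(\hat\eta)$ be the risk when an estimate $\hat\eta$ replaces $\eta$. The conditional cost of each action is affine in $\eta$, with slope in $[-c_-,c_+]$. Hence, for all costs,
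$$R(\hat\eta)-R^*\le(c_++c_-)\,\mathrm E_X|\hat\eta(X)-\eta(X)|.\tag{1}$$

Let $\mathcal H$ be the Hilbert space with reproducing kernel $k$. An offset can be included by adding a constant to $k$. Write
$$\sigma(u)=\frac1{1+e^{-u}},\qquad \ell(u)=-\log\sigma(u).$$
Given a training set $\{(x_i,y_i)\}_{i=1}^n$ and $C>0$, kernel logistic regression returns the minimizer $\bar f$ of
$$J(f)=\sum_{i=1}^n\ell(y_if(x_i))+\frac{\|f\|^2}{2C}.$$

Let $\mathrm{KL}$ denote the divergence between Bernoulli distributions. The Bregman divergence of $\ell$ is $\mathrm{KL}$, and $\nabla J(\bar f)=0$, so
$$J(f)-J(\bar f)=\sum_{i=1}^n\mathrm{KL}\big(\sigma(\bar f(x_i))\,\|\,\sigma(f(x_i))\big)+\frac{\|f-\bar f\|^2}{2C}.\tag{2}$$
In Sections 3 and 4 the training set is fixed and arbitrary.

## 3 Training Criterion

Let $t$ be a logistic random variable, with distribution function $\sigma$. Then
$$\mathrm E\,(t-u)_+=\int_u^\infty(1-\sigma(s))\,ds=\ell(u).\tag{3}$$
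The double hinge of Grandvalet et al. (2008) discretizes this mixture. For a positive example, it replaces $t$ by its conditional mean on each of the events $\{\sigma(t)>p_+\}$ and $\{p_-<\sigma(t)\le p_+\}$, and drops the remaining event.

We sample the mixture instead. Draw independent logistic variables $t_1,\dots,t_n$ once, and let $\hat f$ be the minimizer of
$$J_t(f)=\sum_{i=1}^n\big(t_i-y_if(x_i)\big)_++\frac{\|f\|^2}{2C}.\tag{4}$$
The probability estimate is $\hat\eta=\sigma(\hat f)$. With $u_i=y_i\hat f(x_i)$, the *margin vectors* and the *support vectors* are
$$I_M=\{i:u_i=t_i\},\qquad I_S=\{i:u_i\le t_i\}.$$
Deleting all examples outside $I_S$ leaves $\hat f$ unchanged, because their losses vanish near $\hat f$.

The following lemma describes how $u_i$ responds to $t_i$.

**Lemma 1.** *Fix $t_j$ for all $j\ne i$. There are numbers $a_i\le b_i$, not depending on $t_i$, such that $u_i$ is the point of $[a_i,b_i]$ closest to $t_i$. Moreover, $a_i=y_i\hat f^{-i}(x_i)$, where $\hat f^{-i}$ is trained without example $i$.*

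*Proof.* Let $F$ be the objective (4) without its $i$th term. For $\gamma\in[0,1]$, let $f^\gamma$ minimize $F(f)-\gamma y_if(x_i)$, and put $v(\gamma)=y_if^\gamma(x_i)$. Strong convexity gives
$$(\gamma-\gamma')\big(v(\gamma)-v(\gamma')\big)\ge\|f^\gamma-f^{\gamma'}\|^2/C.$$
Thus $v$ is nondecreasing and continuous. Set $a_i=v(0)$ and $b_i=v(1)$.

For all $u$ we have $(t_i-u)_+\ge\gamma(t_i-u)$. If equality holds at $u=v(\gamma)$, then $f^\gamma$ minimizes $J_t$. This happens with $\gamma=0$ when $t_i\le a_i$, with $\gamma=1$ when $t_i\ge b_i$, and otherwise with any $\gamma$ such that $v(\gamma)=t_i$. $\square$

Let $\mathrm E_i$ denote expectation over $t_i$ alone. By Lemma 1, $i\in I_M$ exactly when $t_i\in[a_i,b_i]$. Given the other margins, this has probability
$$p_i=\sigma(b_i)-\sigma(a_i),\qquad\text{so that}\qquad \mathrm E|I_M|=\sum_i\mathrm E\,p_i.\tag{5}$$

**Theorem 1.** *For every training set, kernel and $C>0$,*
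$$\mathrm E\sum_i\ell(u_i)=\mathrm E\sum_i(t_i-u_i)_++\mathrm E|I_M|.\tag{6}$$
*Consequently,*
$$\mathrm E\,J(\hat f)-\min J\le\mathrm E|I_M|.\tag{7}$$

*Proof.* By Lemma 1, $(t_i-u_i)_+=(t_i-b_i)_+$. So (3) gives
$$\mathrm E_i(t_i-u_i)_+=\ell(b_i).\tag{8}$$
For $s\in(a_i,b_i)$, we have $u_i<s$ exactly when $t_i<s$. Since $-\ell'=1-\sigma$,
$$\ell(u_i)-\ell(b_i)=\int_{a_i}^{b_i}(1-\sigma(s))\,\mathbf 1\{t_i<s\}\,ds.$$
The $\mathrm E_i$-expectation of the right side is $\int_{a_i}^{b_i}\sigma(1-\sigma)$. This equals $p_i$, because $\sigma(1-\sigma)=\sigma'$. Summing over $i$ proves (6).

Adding the penalty to both sides of (6) gives $\mathrm EJ(\hat f)=\mathrm EJ_t(\hat f)+\mathrm E|I_M|$. Finally, $\mathrm EJ_t(\hat f)\le\mathrm EJ_t(\bar f)=J(\bar f)$ by (3). $\square$

**Note on Close Relatives** Equation (3) is the two-class Gumbel-max identity. It underlies learning with perturbed maximizers (Papandreou & Yuille, 2011; Hazan & Jaakkola, 2012; Berthet et al., 2020), where the noise is usually redrawn during training. Freezing the noise is the idea behind simulated moments (McFadden, 1989). For unpenalized linear models, the optimality condition of (4) is essentially McFadden's estimating equation with one draw per example. Local case-control sampling (Fithian & Hastie, 2014) keeps an example with probability $\sigma(-u)$, where $u$ is its margin under a pilot estimate.

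The last two methods are known to double the asymptotic variance in well-specified models of fixed dimension. Our bounds hold for each finite training set, in any dimension. Identity (6) is similar in spirit to the sampling lemma of Gärtner and Welzl (2001), and to the use of interpolated points as degrees of freedom (Li et al., 2007). To our knowledge, neither (6) nor Theorem 2 below has appeared before.

## 4 SVMs with Random Hinge

We first write the dual of (4), then use it to count margin vectors and support vectors.

### 4.1 Optimization Problem

Let $K_{ij}=Cy_iy_jk(x_i,x_j)$. Standard duality gives $\hat f=C\sum_i\gamma_iy_ik(\cdot,x_i)$ and $u=K\gamma$, where $\gamma$ solves
$$\min_{\gamma\in[0,1]^n}\ \tfrac12\gamma^TK\gamma-t^T\gamma.\tag{9}$$
Here $\gamma_i=0$ if $u_i>t_i$, and $\gamma_i=1$ if $u_i<t_i$. This is the usual SVM dual with $t$ in place of the vector of ones. At the solution, an active set method solves a linear system indexed by $I_M$.

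Let $\kappa_1,\dots,\kappa_n$ be the eigenvalues of $K$, which are $C$ times those of the Gram matrix. The *effective dimension* is
$$d_{\rm eff}=\sum_j\min(1,\kappa_j).$$
It is within a factor of two of the usual quantity $\operatorname{tr}K(K+I)^{-1}$.

### 4.2 Size of the Active Set

**Theorem 2.** *For every training set, kernel and $C>0$,*
$$\mathrm E\,J(\hat f)-\min J\ \le\ \mathrm E|I_M|\ \le\ \min\{\operatorname{rank}K,\ 2d_{\rm eff}\}.$$

*Proof.* The first inequality is (7). Write $\phi=\mathrm E|I_M|$.

*Rank.* Suppose a principal submatrix $K_{FF}$ is singular. Since $K$ is positive semidefinite, some $v\ne0$ supported on $F$ satisfies $Kv=0$. If $F\subseteq I_M$, then $v^Tt=v^TK\gamma=0$, an event of probability zero. Hence $|I_M|\le\operatorname{rank}K$ almost surely.

*Reduction to invertible $K$.* We have $u=K^{1/2}w$, where $w$ minimizes
$$\sum_j\big(t_j-(K^{1/2}w)_j\big)_++\tfrac12\|w\|^2.$$
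By strong convexity, $u$ is continuous in $(K,t)$, and likewise so are $a_i$ and $b_i$. By (5), $\phi$ is continuous in $K$. So is $d_{\rm eff}$. Every positive definite matrix arises from a kernel on $n$ points, so we may assume that $K$ is positive definite. The solution $\gamma$ of (9) is then unique and Lipschitz in $t$.

*A trace formula.* Consider the open set of full measure where $t_i\notin\{a_i,b_i\}$ for all $i$. There the signs of $u_i-t_i$ are locally constant. The Jacobian $D=\partial\gamma/\partial t$ is therefore the inverse of the submatrix of $K$ indexed by $I_M$, padded with zeros. It follows that $P=K^{1/2}DK^{1/2}$ is an orthogonal projector of rank $|I_M|$.

Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue above 1. Let $r$ be its rank, and put $B=K(I-\Pi)$. Then
$$|I_M|=\operatorname{tr}(P\Pi)+\operatorname{tr}(DB)\le r+\operatorname{tr}(DB).\tag{10}$$
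Also $d_{\rm eff}=r+\operatorname{tr}B$ and $\operatorname{tr}B^2\le\operatorname{tr}B$.

*Integration by parts.* Put $s_j=-\sigma''(t_j)/\sigma'(t_j)=2\sigma(t_j)-1$. These variables are independent and uniform on $[-1,1]$. Since $\gamma$ is bounded and Lipschitz,
$$\mathrm ED_{ij}=\mathrm E[\gamma_is_j].$$
In particular, $\mathrm ED_{ii}\le\mathrm E(s_i)_+=1/4$.

Let $\bar u_i=y_i\bar f(x_i)$ and $\Delta_i=\mathrm E_i\gamma_i-\sigma(-\bar u_i)$. For $j\ne i$ we have $\mathrm E[\gamma_is_j]=\mathrm E[\Delta_is_j]$, while $\mathrm E[\Delta_is_i]=0$. By the Cauchy–Schwarz inequality,
$$\mathrm E\operatorname{tr}(DB)\le\tfrac14\operatorname{tr}B+\mathrm E[\Delta^TBs]\le\tfrac14\operatorname{tr}B+\sqrt{\tfrac13\,\mathrm E\|\Delta\|^2\,\operatorname{tr}B^2}.\tag{11}$$

*Bounding $\Delta$ in terms of $\phi$.* Both $\mathrm E_i\gamma_i$ and $\sigma(-u_i)$ lie in $[\sigma(-b_i),\sigma(-a_i)]$, an interval of length $p_i$. Hence
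$$|\Delta_i|\le p_i+|\sigma(u_i)-\sigma(\bar u_i)|.$$
By (5), $\mathrm E\sum_ip_i^2\le\phi$. Pinsker's inequality, together with (2) and (7), gives
$$\mathrm E\sum_i(\sigma(u_i)-\sigma(\bar u_i))^2\le\phi/2.$$
Therefore $\mathrm E\|\Delta\|^2\le(1+2^{-1/2})^2\phi\le3\phi$. Substituting into (10) and (11),
$$\phi\le r+\tfrac14\operatorname{tr}B+\sqrt{\phi\operatorname{tr}B}\le r+\tfrac34\operatorname{tr}B+\tfrac12\phi.$$
Thus $\phi\le2d_{\rm eff}$. $\square$

The constant in the rank bound is sharp. Take $n$ positive examples and $k\equiv1$, and let $C\to\infty$. Then $\hat f$ eventually equals $\max(0,t_1,\dots,t_n)$, and both $\min J$ and $\mathrm EJ_t(\hat f)$ tend to zero. By (6), the expected excess tends to $1-2^{-n}$, while the rank is 1.

Averaging $m$ independent hinges per example divides the bound on the excess by $m$. To see this, apply Theorem 2 to $m$ copies of the training set with parameter $C/m$. This multiplies $J$ by $m$ and preserves the nonzero eigenvalues of $K$. In particular, a random *double* hinge loses at most $d_{\rm eff}$ nats in expectation.

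### 4.3 Number of Support Vectors

For the ordinary SVM, the number of support vectors is an upper bound on the number of leave-one-out errors (Vapnik, 1995). Here the analogous statement is an equality in expectation.

**Theorem 3.** *For every training set, kernel and $C>0$,*
$$\mathrm E|I_S|=\sum_i\mathrm E\,\sigma\big(-y_i\hat f^{-i}(x_i)\big).$$
*Moreover, let $\bar e=\sum_i\sigma(-y_i\bar f(x_i))$ be the total probability that logistic regression assigns to the wrong labels. Then*
$$\Big|\sqrt{\mathrm E|I_S|}-\sqrt{\bar e}\Big|\le2\sqrt{2d_{\rm eff}}.$$

*Proof.* By Lemma 1, $i\in I_S$ exactly when $t_i\ge a_i$. This proves the equality.

Let $V=\mathrm E\sum_i\sigma(-u_i)$ and $\phi=\mathrm E|I_M|$. Since $0\le\sigma(-a_i)-\sigma(-u_i)\le p_i$, we have $0\le\mathrm E|I_S|-V\le\phi$. Next, $(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$. The triangle inequality in $L_2$, with (2) and (7), therefore gives $|\sqrt V-\sqrt{\bar e}|\le\sqrt\phi$. Combine the two bounds and apply Theorem 2. $\square$

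We now ask whether another random loss could be sparser. Let $L:\mathbb R\to\mathbb R$ be a random convex function with $\mathrm E|L(u)|<\infty$ for all $u$, and let $L'$ be its right derivative. Give each example an independent copy $L_i$. For scalar inputs, put $z_i=y_ix_i$, and let $\hat\theta$ minimize
$$\sum_iL_i(\theta z_i)+\theta^2/2.$$

Call $L$ *faithful* if $(J(\hat\theta)-\min J)/n\to0$ in probability along every sequence of such training sets with $n\to\infty$. Here $J$ uses the linear kernel and $C=1$. This requirement is weak: it allows an excess of $o(n)$, whereas the random hinge has expected excess at most 1.

**Theorem 4.** *If $L$ is faithful, then $\mathrm P(L'(u)\ne0)\ge\sigma(-u)$ for every $u$. Equality holds for all $u$ if and only if, up to an additive constant, $L(u)=c\,(t-u)_+$ with $c>0$ fixed and $t$ logistic.*

*Proof.* Let $g(u)=\mathrm EL'(u)$. This is the right derivative of the finite convex function $\mathrm EL$.

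Fix continuity points $u<0<v$ of $g$, and fix $e\in\{-1,0,1\}$. Form a training set with $N$ examples at $z=u$, with $\lfloor\beta N\rfloor$ examples at $z=v$, and with one example at $z=eN$. For $\theta>0$,
$$J'(\theta)/N\longrightarrow u\ell'(\theta u)+\beta v\ell'(\theta v)+\mathbf 1\{e=-1\}.$$
Choose $\beta>0$ so that this limit vanishes at $\theta=1$. The limit is strictly increasing. By convexity, outside any fixed neighborhood of 1, $J-\min J$ is eventually at least a positive multiple of $N$. Faithfulness thus forces $\hat\theta\to1$ in probability.

Assign the same copy $L$ to the last example for all $N$. By the law of large numbers, a subgradient of the random objective at $\theta>0$, divided by $N$, converges to
$$ug(\theta u)+\beta vg(\theta v)+\zeta_e.$$
Here $\zeta_0=0$, $\zeta_1=L'(+\infty)$ and $\zeta_{-1}=-L'(-\infty)$, with infinite values allowed. Since $\hat\theta\to1$, this limit is almost surely nonpositive for $\theta<1$ and nonnegative for $\theta>1$. Hence
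$$ug(u)+\beta vg(v)+\zeta_e=0\quad\text{almost surely}.\tag{12}$$

For $e=0$, equation (12) and the choice of $\beta$ give $g(u)/\ell'(u)=g(v)/\ell'(v)$. Varying $u$ and $v$ and using right continuity, we obtain $g=c\,\ell'$ for a constant $c$. For $e=\pm1$, equation (12) now gives $L'(+\infty)=0$ and $L'(-\infty)=-c$ almost surely. So $c\ge0$. If $c=0$, then $L$ is constant and $\hat\theta=0$, a contradiction.

Thus $-L'(u)/c$ lies in $[0,1]$ and has mean $\sigma(-u)$, which proves the inequality. Equality holds exactly when this variable is almost surely 0 or 1. If that is so for every rational $u$, monotonicity and right continuity give $-L'(u)/c=\mathbf 1\{t>u\}$ for some random $t$. Taking expectations shows that $t$ is logistic. The converse is immediate. $\square$

The proof also shows that uniform subsampling, with or without reweighting, is not faithful, since its slope at $-\infty$ is random.

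## 5 Consistency for All Costs

Now let the examples be i.i.d. and independent of the margins. Assume that $k$ is bounded and measurable and that $\mathcal H$ is separable. Let $\mu_j$ be the eigenvalues of the covariance operator $\mathrm E[k(\cdot,X)\otimes k(\cdot,X)]$, and let $h$ be the binary entropy. Define
$$A(\lambda)=\inf_{f\in\mathcal H}\Big\{\mathrm E\,\ell(Yf(X))-\mathrm E\,h(\eta(X))+\tfrac\lambda2\|f\|^2\Big\},\qquad \mathcal N(\lambda)=\sum_j\min(1,\mu_j/\lambda).$$
The next bound has no logarithmic factor and needs no bound on the fitted scores.

**Theorem 5.** *Let $\hat\eta$ be trained on $n$ examples, and put $\lambda=1/(C(n+1))$. For every distribution and every $\varepsilon\in(0,1/2]$,*
$$\mathrm E\big(\hat\eta(X)-\eta(X)\big)^2\le2A(\lambda)+\frac{4\,\mathcal N(\lambda)}{\varepsilon(n+1)}+3h(\varepsilon)\,\mathrm P\big(\eta(X)\notin[\varepsilon,1-\varepsilon]\big).$$

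*Proof.* As in Mourtada and Gaïffas (2022), we append the test point with each of its possible labels. Regard $(X,Y)$ as example $n+1$. For $y=\pm1$, let $b^y$ be the value of $b_{n+1}$ when the label of this example is $y$. Put
$$\eta_y=\mathrm P(Y=y\mid X),\quad q_y=\sigma(y\hat f(X)),\quad w_y=\sigma(b^y),\quad\delta_y=w_y-q_y\ge0,$$
where $\hat f$ is trained on the first $n$ examples. Define
$$G=\sum_y\eta_y\log\frac{\eta_y}{w_y},\qquad Z=\sum_y\eta_y\delta_y.$$

*Expectations.* By (8) and exchangeability, $\mathrm E\,\ell(b^Y)$ is the expected average hinge loss of the machine trained on all $n+1$ examples. Comparing that machine with any fixed $f$ and using (3) gives
$$\mathrm EG\le A(\lambda).\tag{13}$$
By (5), exchangeability and Theorem 2, $\mathrm EZ\le2\,\mathrm Ed_{\rm eff}/(n+1)$, where $d_{\rm eff}$ refers to the $n+1$ examples.

Let $\Pi$ project onto the covariance eigenvectors with $\mu_j>\lambda$. The variational characterization of eigenvalue sums gives
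$$d_{\rm eff}\le\operatorname{rank}\Pi+C\sum_{i=1}^{n+1}\|(I-\Pi)k(\cdot,x_i)\|^2.$$
The right side has mean $\mathcal N(\lambda)$. Hence
$$\mathrm EZ\le2\mathcal N(\lambda)/(n+1).\tag{14}$$

*Points with $\eta\in[\varepsilon,1-\varepsilon]$.* For $\alpha,\beta\in(0,1]$,
$$\alpha\log(\alpha/\beta)-\alpha+\beta\ge(\alpha-\beta)^2/2.$$
Summing over the labels gives $G+\sum_y\delta_y\ge\frac12\sum_y(w_y-\eta_y)^2$. For a label with $q_y\ge\eta_y$, we have $w_y-\eta_y\ge|\hat\eta-\eta|$. Also $\sum_y\delta_y\le Z/\varepsilon$. Thus
$$(\hat\eta-\eta)^2\le2G+2Z/\varepsilon.$$

*Other points.* Let $y$ be the label with $\eta_y<\varepsilon$. Since $w_y\le1$ and $\eta_{-y}\ge1/2$,
$$G\ge-h(\eta)+\tfrac12(1-w_{-y})\ge-h(\varepsilon)+\tfrac12(q_y-\delta_{-y}).$$
Using $\varepsilon^2\le h(\varepsilon)$ and $\delta_{-y}\le Z/\varepsilon$, we obtain
$$(\hat\eta-\eta)^2\le q_y+\varepsilon^2\le2G+2Z/\varepsilon+3h(\varepsilon).$$
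Take expectations and apply (13) and (14). $\square$

**Corollary 1.** *Suppose also that $\mathcal H$ is dense in $L_1(\mathrm P_X)$, that $C_n$ is bounded, and that $nC_n\to\infty$. Then*
$$\mathrm E\,\sup_{\rm costs}\frac{R(\hat\eta)-R^*}{c_++c_-}\to0\qquad\text{and}\qquad\mathrm E\,\Big|\frac{|I_S|}n-2\,\mathrm E[\eta(1-\eta)]\Big|\to0.$$

*Proof.* Here $\lambda\to0$. Bounded measurable functions approach the optimal logistic risk, and $\ell$ is Lipschitz, so density gives $A(\lambda)\to0$. Since $\sum_j\mu_j<\infty$,
$$\mathcal N(\lambda)/(n+1)=C_n\sum_j\min(\lambda,\mu_j)\to0.$$
Let $n\to\infty$ and then $\varepsilon\to0$ in Theorem 5. This gives $\mathrm E|\hat\eta-\eta|\to0$, and (1) proves the first claim. The same convergence holds for the machine $\hat\eta^{-i}$ trained on $n-1$ examples with parameter $C_n$.

For the second claim, $i\in I_S$ exactly when $\sigma(t_i)\ge\sigma(a_i)$. This event differs from $\{\sigma(t_i)\ge\eta_{y_i}(x_i)\}$ with probability $\mathrm E|\hat\eta^{-i}(x_i)-\eta(x_i)|$, which tends to zero. The latter events are independent, and each has probability $2\,\mathrm E[\eta(1-\eta)]$. The law of large numbers completes the proof. $\square$

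A fixed value of $C$ satisfies these conditions. The limit $2\,\mathrm E[\eta(1-\eta)]$ is the asymptotic nearest neighbor error (Cover & Hart, 1967). It never exceeds $2\,\mathrm E\min(\eta,1-\eta)$, the limiting fraction that Steinwart (2004) obtained for the ordinary SVM under additional assumptions. It is strictly smaller whenever the Bayes error is positive.

Theorem 5 also gives rates. Let $\mathcal H$ be the Sobolev space of order $r>p/2$ on $[0,1]^p$, and let $\mathrm P_X$ have a bounded density. Suppose that the logit of $\eta$ is bounded and has Sobolev smoothness $s\in(0,r]$. Since $\ell''\le1/4$, the standard approximation and eigenvalue estimates (see Steinwart et al., 2009) give $A(\lambda)=O(\lambda^{s/r})$ and $\mathcal N(\lambda)=O(\lambda^{-p/(2r)})$. Taking $\lambda=n^{-2r/(2s+p)}$ yields a mean squared error of $O(n^{-2s/(2s+p)})$, the minimax rate (Yang, 1999).

## 6 Multi-category Classification

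Let the labels lie in $\{1,\dots,M\}$, and fix an arbitrary training set. Class $j$ of example $i$ has a feature vector $\varphi_{ij}$ in a Hilbert space, and score $u_{ij}=\langle f,\varphi_{ij}\rangle$. With independent standard Gumbel variables $g_{ij}$, define
$$J(f)=\sum_i\Big(\log\sum_je^{u_{ij}}-u_{iy_i}\Big)+\frac{\|f\|^2}{2C},$$
$$J_g(f)=\sum_i\Big(\max_j(u_{ij}+g_{ij})-u_{iy_i}-g_{iy_i}\Big)+\frac{\|f\|^2}{2C}.$$
The second criterion is that of Crammer and Singer (2001) with random margins. The Gumbel-max identity gives $\mathrm EJ_g(f)=J(f)$ for fixed $f$.

Let $\hat f$ minimize $J_g$. Let $S_i$ be the set of classes attaining the $i$th maximum at $\hat f$, and put $m_i=|S_i|$. Call example $i$ a support vector if $S_i\ne\{y_i\}$. Let $K$ be $C$ times the Gram matrix of all the $\varphi_{ij}$, and define $d_{\rm eff}$ from $K$ as before.

**Theorem 6.** *For every training set, feature map and $C>0$,*
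$$\mathrm EJ(\hat f)=\mathrm EJ_g(\hat f)+\mathrm E\sum_i\sum_{l=1}^{m_i-1}\frac1l,\qquad\mathrm EJ(\hat f)-\min J\le\min\{\operatorname{rank}K,\ 8d_{\rm eff}\}.$$
*Given the noise of the other examples, example $i$ is a support vector with probability one minus the softmax probability of $y_i$ under $\hat f^{-i}$.*

*Proof.* We use a gamma-law argument of the kind known for Poisson stopping sets (Zuyev, 1999).

*One example.* Condition on the noise of the other examples and drop the index $i$. The variables $e_j=\exp(-g_j)$ are independent standard exponentials.

For a nonempty set $S$ of classes, let $f^S$ be the minimizer when this example's maximum is restricted to $S$. Let $u^S$ be its scores, and put
$$z_j^S=\exp\Big(u_j^S-\max_{l\in S}(u_l^S+g_l)\Big).$$
These quantities depend only on $(e_j)_{j\in S}$. The maximizing set at $\hat f$ equals $S$ exactly when
$$e_j=z_j^S\ \text{ for } j\in S,\qquad e_j>z_j^S\ \text{ for } j\notin S.\tag{15}$$
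Indeed, under either condition the full and restricted objectives agree near the minimizer of one of them. By convexity they then share their minimizer. For $S=\{y\}$ we have $f^S=\hat f^{-i}$, so the Gumbel-max identity proves the last claim.

Now let $S$ be the maximizing set, $m=|S|$, $z=z^S$ and $W=\sum_jz_j$. By (15) and lack of memory, given $S$ and $(e_j)_{j\in S}$, the differences $e_j-z_j$ for $j\notin S$ are independent standard exponentials. Hence, given $(S,\hat f)$, the sum $\sum_je_j$ equals $W$ plus an independent gamma variable of shape $M-m$.

Multiplying all $e_j$ by one constant does not change $J_g$. So $(S,\hat f)$ is a function of $e/\sum_je_j$, and is independent of $\sum_je_j$, which is gamma of shape $M$. Dividing Laplace transforms shows that, given $(S,\hat f)$, the variable $W$ is gamma of shape $m$.

This example contributes $\log W+g_y$ to $J(\hat f)-J_g(\hat f)$. The conditional mean of $\log W$ is $\sum_{l<m}1/l$ minus Euler's constant, and $\mathrm Eg_y$ is Euler's constant. This proves the identity. As in Theorem 1, the expected excess is at most $\phi=\mathrm E\sum_i(m_i-1)$.

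We record one more consequence. Let $\rho=z/W$ be the softmax vector of the fitted scores. Since $1=\mathrm Ee_j=\mathrm Ez_j+\mathrm P(j\notin S)$, and $W$ has conditional mean $m$,
$$\mathrm E_i[m_i\rho_i]=\mathrm E_i\mathbf 1_{S_i},\tag{16}$$
where $\mathrm E_i$ now averages over the noise of example $i$.

*Rank.* Choose $j_i\in S_i$ for each $i$. A linear dependence among the vectors $\varphi_{ij}-\varphi_{ij_i}$, with $j\in S_i\setminus\{j_i\}$, would force $g$ into one of finitely many fixed hyperplanes. Hence $\sum_i(m_i-1)\le\operatorname{rank}K$ almost surely.

*Effective dimension.* The expected excess is continuous in $K$, by the parametrization used for Theorem 2. So assume that $K$ is positive definite. Let $\chi$ stack the indicator vectors of the labels. The dual solution $\pi$ minimizes
$$\tfrac12(\pi-\chi)^TK(\pi-\chi)-g^T\pi$$
over a product of simplices, and is Lipschitz in $g$.

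The support of $\pi_i$ is contained in $S_i$, and almost surely equals it. Indeed, the solution constrained by $\pi_{ij}=0$ does not depend on $g_{ij}$, so class $j$ ties for only one value of $g_{ij}$. By continuity, the supports are locally constant almost everywhere.

Let the columns of $U$ be a basis of the directions of the face with these supports. Then $D=\partial\pi/\partial g=U(U^TKU)^{-1}U^T$. Thus (10) holds with $\sum_i(m_i-1)$ on the left.

Integrate by parts with $s_{ij}=1-\exp(-g_{ij})$. These variables are independent, have mean 0 and variance 1, and are at most 1. The $i$th diagonal block of $\mathrm ED$ is positive semidefinite, with trace $\mathrm E[\pi_i^Ts_i]\le1$. Let $\bar\rho_i$ be the softmax vector at the minimizer of $J$, and put $\Delta_i=\mathrm E_i\pi_i-\bar\rho_i$. The argument for (11), applied by blocks, gives
$$\phi\le r+\operatorname{tr}B+\sqrt{\mathrm E\|\Delta\|^2\operatorname{tr}B}.$$

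By (16),
$$\mathrm E_i[\rho_i-\pi_i]=\mathrm E_i[\mathbf 1_{S_i}-\pi_i]-\mathrm E_i[(m_i-1)\rho_i].$$
This vector has entries in $[-1,1]$ and $\ell_1$-norm at most $2\,\mathrm E_i[m_i-1]$. The expected sum of its squared Euclidean norms is therefore at most $2\phi$.

Pinsker's inequality implies $\|\rho_i-\bar\rho_i\|^2\le\mathrm{KL}(\bar\rho_i\|\rho_i)$. Equation (2) holds with these multinomial divergences, so their expected sum is at most $\phi$. Jensen's inequality and the triangle inequality now give $\mathrm E\|\Delta\|^2\le(1+\sqrt2)^2\phi\le6\phi$. Hence
$$\phi\le r+4\operatorname{tr}B+\phi/2,$$
and $\phi\le8d_{\rm eff}$. $\square$

## 7 Conclusion

The conflict between support vector sparsity and probability estimation depends on giving every example the same loss. With one logistic margin per example, an SVM solves kernel logistic regression on any training set, up to an expected error of twice the effective dimension. Under the conditions of Corollary 1, one such machine yields Chow's rule for every choice of costs, with a limiting fraction of support vectors no larger than twice the Bayes error. The construction also addresses the two extensions suggested by Grandvalet et al. (2008): graded confidence ratings and multi-category problems.

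Our guarantees hold in expectation, and the statistical results cover two classes. We have not bounded the number of solver iterations or run experiments. Exponential tail bounds for a single draw of the margins remain open.

## References

Bartlett, P. L., & Tewari, A. (2007). Sparseness vs estimating conditional probabilities: Some asymptotic results. *Journal of Machine Learning Research*, *8*, 775–790.

Bartlett, P. L., & Wegkamp, M. H. (2008). Classification with a reject option using a hinge loss. *Journal of Machine Learning Research*, *9*, 1823–1840.

Berthet, Q., Blondel, M., Teboul, O., Cuturi, M., Vert, J.-P., & Bach, F. (2020). Learning with differentiable perturbed optimizers. *NeurIPS 33*.

Chow, C. K. (1970). On optimum recognition error and reject tradeoff. *IEEE Trans. on Info. Theory*, *16*, 41–46.

Cover, T. M., & Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. on Info. Theory*, *13*, 21–27.

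Crammer, K., & Singer, Y. (2001). On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*, *2*, 265–292.

Fithian, W., & Hastie, T. (2014). Local case-control sampling: Efficient subsampling in imbalanced data sets. *Annals of Statistics*, *42*, 1693–1724.

Gärtner, B., & Welzl, E. (2001). A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, *25*, 569–590.

Grandvalet, Y., Rakotomamonjy, A., Keshet, J., & Canu, S. (2008). Support vector machines with a reject option. *NIPS 21*.

Hazan, T., & Jaakkola, T. (2012). On the partition function and random maximum a-posteriori perturbations. *ICML*.

Li, Y., Liu, Y., & Zhu, J. (2007). Quantile regression in reproducing kernel Hilbert spaces. *Journal of the American Statistical Association*, *102*, 255–268.

Marteau-Ferey, U., Bach, F., & Rudi, A. (2019). Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *NeurIPS 32*.

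McFadden, D. (1989). A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica*, *57*, 995–1026.

Mourtada, J., & Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research*, *23*.

Papandreou, G., & Yuille, A. L. (2011). Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. *ICCV*.

Platt, J. C. (1999). Probabilistic outputs for support vector machines and comparisons to regularized likelihood methods. *Advances in Large Margin Classifiers*. MIT Press.

Steinwart, I. (2003). Sparseness of support vector machines. *Journal of Machine Learning Research*, *4*, 1071–1105.

Steinwart, I. (2004). Sparseness of support vector machines: Some asymptotically sharp bounds. *NIPS 16*.

Steinwart, I., Hush, D., & Scovel, C. (2009). Optimal rates for regularized least squares regression. *COLT*.

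Vapnik, V. N. (1995). *The nature of statistical learning theory*. Springer.

Wang, J., Shen, X., & Liu, Y. (2008). Probability estimation for large-margin classifiers. *Biometrika*, *95*, 149–167.

Yang, Y. (1999). Minimax nonparametric classification, Part I: Rates of convergence. *IEEE Trans. on Info. Theory*, *45*, 2271–2284.

Zhu, J., & Hastie, T. (2005). Kernel logistic regression and the import vector machine. *Journal of Computational and Graphical Statistics*, *14*, 185–205.

Zuyev, S. (1999). Stopping sets: Gamma-type results and hitting properties. *Advances in Applied Probability*, *31*, 355–366.
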